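# The value of pricing schedule displacement in a large carpool corridor

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much a carpool platform gains by letting participants bid their sensitivity to schedule displacement. We consider one corridor with $n$ drivers and $m$ riders, where $n\le m\le 2n$. Desired times are independent and uniform, sensitivities are drawn independently from a distribution $F$ on $[0,1]$, and every ride is worth at least the largest possible displacement cost. We prove that, for every $F$ and up to absolute constant factors, one plus the expected welfare lost to displacement equals $\int_0^1 db/(F(b)+\delta)$, where $\delta=(m-n)/n+n^{-1/2}$. A truthful, deficit-free auction attains this order even if desired times can be misreported.

In a balanced market with continuous $F$ comparable to the uniform distribution, bidding therefore cuts the loss from order $\sqrt n$ to order $\log n$. In the same setting, the best menu of $k$ sensitivity classes loses order $n^{1/(2k)}$ for fixed $k$. The best real-time policy that serves each driver on arrival and keeps riders on time loses order $\log^2 n$. Finally, if the market is balanced, $F(b)\le gb$ for all $b$, and $F(b)/b\to g$ at zero, the optimal expected loss is asymptotic to $(\kappa/g)\log n$ for a universal constant $\kappa$.

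**Keywords:** carpool matching; schedule displacement; random matching; scaling law; truthful reporting

## 1 Introduction

The empty seats in commuters' cars are a large reserve of transportation capacity, and carpool platforms exist to fill them. Two people can share a car only if they leave together, so one of them usually has to give up her preferred schedule. The cost of doing so has long been central to the theory of the morning commute [Vickrey, 1969, Small, 1982].

Li et al. [2020] proposed to put a price on this cost. In their carpool matching (CaMa) problem, each participant bids her cost per unit of schedule displacement, and the platform chooses pairs and departure times accordingly. They argue that this improves on treating schedules as hard constraints, but they do not quantify the improvement. A platform considering such an auction would want to know how much the bids are worth. It would also ask how finely, and how early, they must be collected.

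The benchmark without bids is classical. If $n$ drivers and $n$ riders have random desired times in a fixed window, the best matching has total displacement of order $\sqrt n$. The known remedy is to recruit more people on one side [Akbarpour et al., 2021, Kanoria, 2021]. One might expect bids to improve only the constant, by shifting the burden within each pair to its less sensitive member.

In this study we show that bids can change the order of the loss. On a single corridor with uniform desired times, where every ride is worthwhile, the welfare loss $L$ satisfies

$$1+\mathbb E L\;\asymp\;\int_0^1\frac{db}{F(b)+\delta},\qquad \delta=\frac{m-n}{n}+\frac1{\sqrt n}.\tag{1}$$

Here $F$ is any distribution of sensitivities on $[0,1]$, and $n\le m\le 2n$ are the sizes of the two sides. The symbol $\asymp$ means equality up to constant factors, which in (1) are absolute. For $m=n$ and uniform $F$, the loss is of order $\log n$. The reason is that a period containing $s$ pairs has an imbalance of about $\sqrt s$. Its $\sqrt s$ most flexible participants can absorb this imbalance, and their sensitivities are only about $1/\sqrt s$. Every time scale then costs the same amount.

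We also show that, for balanced markets and a class of distributions including the uniform, the logarithmic law has a limiting constant. This is the hardest step. It uses the optimal solution of a small market as a template at every time scale of a large one. We then give a truthful, deficit-free auction that attains (1), and tight bounds for finite menus and real-time pricing.

Section 2 reviews related studies, and Sections 3 and 4 set up the problem. Section 5 proves (1) and the limit theorem. Section 6 treats pricing policies, Section 7 gives examples, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Related studies

One stream of research designs ridesharing auctions. Kleiner et al. [2011] use second-price payments, Zhao et al. [2014] trade efficiency against deficit, and Iwase et al. [2021] give a polynomial-time, truthful, budget-balanced mechanism. Li et al. [2020] introduce bids on schedule displacement. Their single-side reward policy is efficient and deficit-free, and it is truthful provided that nobody underbids or misreports a desired time. Stiglic et al. [2016] show by simulation that more flexible participants are easier to match.

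A second stream studies random spatial matching, following Ajtai et al. [1984]. The closest results are those of Akbarpour et al. [2021] and Kanoria [2021], in which everyone has the same cost per unit distance. On the line, Kanoria proves that total distance has order $1/\delta$, both offline and when one side arrives online. His offline result is the case of (1) in which all sensitivities equal one. Freund et al. [2024], Ameen et al. [2026] and Ameen and Yu [2026] model flexibility as extra compatible edges or as a service range, and ask how it should be distributed to enlarge a matching. Limiting constants in other problems to which all scales contribute are obtained by Otto et al. [2025] and Armegioiu et al. [2026].

Several of our tools come from earlier work. Dyadic partitions and Lipschitz test functions are standard in random matching. Our real-time policy uses the idea of Gupta et al. [2019] of keeping the remaining pool uniformly random. The corresponding lower bound uses a martingale penalty in the sense of Brown et al. [2010], and extends to many time scales the logarithmic effect found by Lueker [1998] for online knapsack problems. The question of how many bid classes are needed goes back to Wilson [1989] and Blumrosen et al. [2007].

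To our knowledge, none of these studies determines the loss in a random matching market in which each participant has her own cost of being displaced.

## 3 Problem setting

We use the model of Li et al. [2020] on a single corridor: all drivers share one origin and destination, and so do all riders. Travel times are then constants, so each desired arrival time translates into a desired departure time for the shared car. A ride is worth $p^r$ to the rider and costs the driver $p^d$. Both are public, and $w=p^r-p^d$.

**Definition 1 (Schedule).** *A participant's schedule is a pair $(\tau,b)$, where $\tau\in[0,1)$ is her desired time and $b\in[0,1]$ is her sensitivity. If her car leaves at time $t$, she bears the cost $b|t-\tau|$. Utility is quasi-linear in money, and is zero if she is unmatched.*

**Assumption 1 (Random corridor).** *There are $n$ drivers and $m$ riders, with $n\le m\le2n$. All desired times and sensitivities are independent. Desired times are uniform, sensitivities have distribution function $F$, and $w\ge1$.*

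Assumption 1 is in force throughout. The roles can be exchanged if riders are the smaller side. Some results need a second assumption.

**Assumption 2 (Linear lower tail).** *$F$ is continuous, and for some $\Lambda\ge1$ we have $b/\Lambda\le F(b)\le\Lambda b$ on $[0,1]$.*

We write each sensitivity as $Q(U)$, where $Q$ is the quantile function of $F$ and the participant's *rank* $U$ is uniform on $[0,1]$. Let $\epsilon=(m-n)/n$ and $\delta=\epsilon+n^{-1/2}$. By Fubini's theorem,

$$\Psi(F):=\int_0^1\frac{db}{F(b)+\delta}=\frac1{1+\delta}+\int_0^1\frac{Q(u)}{(u+\delta)^2}\,du\;\ge\;\frac13.\tag{2}$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Carpool matching problem

The best departure time for a pair is the desired time of its more sensitive member [Li et al., 2020, Lemma 1]. Pair $ij$ therefore generates welfare $w-\min(b_i^d,b_j^r)|\tau_i^d-\tau_j^r|$, which is nonnegative. Hence some optimal matching serves every driver, and the maximum welfare is $nw-L$, where

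$$L=\min_\pi\sum_{i=1}^n\min\big(b_i^d,b_{\pi(i)}^r\big)\,\big|\tau_i^d-\tau_{\pi(i)}^r\big|.$$

The minimum is over injective assignments $\pi$ of drivers to riders. The *loss* of a policy is $nw$ minus the welfare it achieves. If riders are always kept on time, the least loss is

$$L^d=\min_\pi\sum_{i=1}^n b_i^d\,\big|\tau_i^d-\tau_{\pi(i)}^r\big|\;\ge\;L.$$

Let $\mathcal D_l$ be the partition of $[0,1)$ into $2^l$ equal half-open intervals. Let $D(I)$ and $R(I)$ count the drivers and riders in an interval $I$. A driver in $I$ is *surplus in $I$* if at least $R(I)$ drivers in $I$ have a higher rank. The surplus drivers are thus the $(D(I)-R(I))^+$ most flexible drivers in $I$.

**Lemma 1 (Only surplus drivers need to move).** *For every configuration with $n\le m$,*

$$L^d\le2\sum_{l\ge1}\ \sum_{I\in\mathcal D_l}|I|\sum_{i\text{ surplus in }I}b_i^d .$$

*Proof:* Fix a depth $K$. Nobody is surplus in $[0,1)$. For driver $i$, descend through the dyadic intervals containing $\tau_i^d$. Stop just before the first one in which she is surplus, or at depth $K$, and call the resulting interval $J_i$.

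If $J_i\subseteq I$ for a dyadic interval $I$, then $i$ is not surplus in $I$. So at most $R(I)$ drivers have $J_i\subseteq I$. Process the drivers in increasing order of $|J_i|$, giving each a free rider in $J_i$. One exists, because riders in $J_i$ can only have been taken by earlier drivers $i'$ with $J_{i'}\subseteq J_i$.

Driver $i$ is displaced by at most $|J_i|$. This is either $2^{-K}$ or twice the length of an interval in which she is surplus. Letting $K\to\infty$ completes the proof. □

## 5 Welfare loss under schedule-based bidding

### 5.1 Order of the loss

**Lemma 2.** $\mathbb EL^d\le C\,\Psi(F)$.

*Proof:* Condition on a driver having rank $u$ and lying in an interval $I$ of length $q$. The number $X$ of higher-ranked drivers in $I$ is binomial with mean at most $\mu_1=nq(1-u)$. The count $R(I)$ is an independent binomial with mean $\mu_2=mq$. For $t\ge0$,

$$\mathbb P\big(X\ge R(I)\big)\le\exp\big(\mu_1(e^t-1)+\mu_2(e^{-t}-1)\big).$$

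Taking $e^{2t}=\mu_2/\mu_1$ bounds the probability that she is surplus by

$$\exp\big(-(\sqrt{\mu_2}-\sqrt{\mu_1})^2\big)\le\exp\big(-nq(u+\epsilon)^2/8\big).$$

Her expected contribution to the bound of Lemma 1 is therefore at most

$$2Q(u)\sum_{l\ge1}2^{-l}e^{-2^{-l}n(u+\epsilon)^2/8}\le\frac{CQ(u)}{1+n(u+\epsilon)^2}\le\frac{CQ(u)}{n(u+\delta)^2}.$$

Integrate over $u$, sum over drivers and use (2). □

For the lower bound, let $T_s(\pi)$ be the total time difference over the pairs of $\pi$ in which both sensitivities exceed $s$. Put $T_s=\min_\pi T_s(\pi)$.

**Lemma 3.** *For every $s\in[0,1]$, $\ \mathbb ET_s\ge c/(F(s)+\delta)-C$.*

*Proof:* See Appendix B. □

These two lemmas give the main result.

**Theorem 1 (Scaling law).** *There are absolute constants $c,C>0$ such that, under Assumption 1 and for every $F$,*

$$c\,\Psi(F)\le1+\mathbb EL\le1+\mathbb EL^d\le C\,\Psi(F).$$

*Proof:* Since $\min(b,b')=\int_0^1\mathbf 1\{b>s,\ b'>s\}\,ds$, we have $L\ge\int_0^1T_s\,ds$. Lemma 3 gives $\mathbb EL\ge c\Psi(F)-C$, which implies the lower bound. The upper bound follows from Lemma 2 and $\Psi(F)\ge1/3$. □

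The theorem extends to a common density of desired times that is bounded above and away from zero, with constants depending on those bounds. Indeed, the transformation to uniform times distorts all time differences by a bounded factor.

### 5.2 The limiting constant

Theorem 1 by itself would allow $\mathbb EL/\log n$ to oscillate. The next lemma rules this out. Let $m=n$, and let $e_F(n)$ denote either $\mathbb EL$ throughout or $\mathbb EL^d$ throughout. Write $e(n)$ for its value when $F$ is uniform.

**Lemma 4 (Comparison across market sizes).** *If $F(b)/b\to g\in(0,\infty)$ as $b\downarrow0$, then*

$$\limsup_{N\to\infty}\frac{e_F(N)}{\log N}\le\frac1g\,\liminf_{n\to\infty}\frac{e(n)}{\log n}.$$

*Proof:* See Appendix C. □

**Theorem 2 (Logarithmic law).** *There are absolute constants $0<\kappa\le\kappa^d<\infty$ with the following property. Suppose that $m=n$, that $F(b)\le gb$ for all $b\in[0,1]$, and that $F(b)/b\to g$ as $b\downarrow0$. Then*

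$$\lim_{n\to\infty}\frac{\mathbb EL}{\log n}=\frac\kappa g,\qquad\lim_{n\to\infty}\frac{\mathbb EL^d}{\log n}=\frac{\kappa^d}g.$$

*Proof:* Applied to the uniform distribution, Lemma 4 shows that $e(n)/\log n$ converges. The limit is positive and finite by Theorem 1. For general $F$, Lemma 4 gives the upper bound. The condition $F(b)\le gb$ gives $Q(u)\ge u/g$, hence $e_F(n)\ge e(n)/g$. □

The hypotheses hold for every bounded nonincreasing density on $[0,1]$. Within this class, the leading term of the loss depends on $F$ only through its density at zero.

## 6 Pricing policies

We call a policy incentive compatible (IC) if truthful reporting is a weakly dominant strategy. It is individually rational (IR) if truthful participants never have negative utility. It is weakly budget balanced (WBB) if it has no deficit at any profile of reports.

### 6.1 Fixed-side pricing

Li et al. [2020] reward the member of each pair who bids lower, which creates a motive to underbid. We instead fix the rewarded side in advance. The result is the standard one-sided assignment auction [Leonard, 1983].

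> **Algorithm 1** Fixed-side pricing
>
> 1. Using the reports, find an assignment $\pi$ attaining $L^d$. Each pair leaves at its rider's reported time.
> 2. Set $W=nw-L^d$. Let $W_{-i}$ be the corresponding welfare without driver $i$.
> 3. Charge each matched rider $p^r$. Pay driver $i$ the amount $p^d+b_i^d|\tau_i^d-\tau^r_{\pi(i)}|+W-W_{-i}$.

**Proposition 1.** *Algorithm 1 is IC with respect to both desired times and sensitivities, and it is IR and WBB. Its expected loss is at most $C(1+\mathbb EL)$.*

*Proof:* A truthful rider has utility zero, and no report gives her more. A driver's utility is the welfare of the chosen assignment, computed from her true schedule and the others' reports, minus $W_{-i}$. Truthful reporting maximizes it, and then it equals $W-W_{-i}\ge0$.

Deleting her pair shows that $W-W_{-i}\le w-b_i^d|\tau_i^d-\tau_{\pi(i)}^r|$. She is therefore paid at most $p^r$. The loss is $L^d$, so the last claim follows from Theorem 1. □

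### 6.2 Menus of sensitivity classes

A *$k$-class policy* partitions $[0,1]$ into at most $k$ measurable classes, the same for both sides. It observes each participant's desired time and class, and then chooses any matching and any departure times. This is a restriction on information, and we impose no incentive constraints here. A scheme that matches within a common time window is a 1-class policy.

**Theorem 3 (Finite menus).** *Under Assumptions 1 and 2, the infimum $\ell_k$ of the expected loss over $k$-class policies satisfies*

$$1+\ell_k\asymp\Gamma_k:=k\big[(1+1/\delta)^{1/k}-1\big],$$

*with constants depending only on $\Lambda$.*

*Proof:* For the upper bound, round each sensitivity up to the next of the thresholds $\beta_a=\delta[(1+1/\delta)^{a/k}-1]$, $a=1,\dots,k$, and put $\beta_0=0$. Solve the rounded problem, whose costs dominate the true ones. On $[\beta_{a-1},\beta_a)$ the rounded distribution function is at least $\beta_{a-1}/\Lambda$. Its value of $\Psi$ is thus at most

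$$\Lambda\sum_a\frac{\beta_a-\beta_{a-1}}{\beta_{a-1}+\delta}=\Lambda\Gamma_k,$$

and Theorem 1 applies.

For the lower bound, condition on what the policy observes. Each sensitivity is then replaced by its class mean, and an unmatched driver costs $w\ge1$. So the expected loss is at least $\mathbb EL$ for the distribution $\hat F$ of class means.

Order the classes by their means. Let $P_a$ be the total probability of the first $a$ classes, and put $x_a=P_a+\delta$. Since $Q(u)\ge u/\Lambda$, the mean sensitivity on any event of probability $P_a$ is at least $P_a/(2\Lambda)$. The mean of class $a$ is therefore at least this large. By (2),

$$2\Lambda\,\Psi(\hat F)\ge\sum_a(x_a-\delta)\Big(\frac1{x_{a-1}}-\frac1{x_a}\Big)\ge\sum_a\Big(\frac{x_a}{x_{a-1}}-1\Big)-1\ge\Gamma_k-1.$$

The last step is the arithmetic-geometric mean inequality, with $x_0=\delta$ and $x_k=1+\delta$. Theorem 1 gives the claim when $\Gamma_k\ge2$, and otherwise it is trivial. □

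In a balanced market, a fixed number $k$ of classes loses order $n^{1/(2k)}$. Order $\log n$ classes are necessary and sufficient to reach a loss of order $\log n$.

### 6.3 Real-time pricing

Now let $m=n$, and suppose that the riders' times are known at the outset while drivers appear one at a time. A *real-time policy* observes each driver's schedule and immediately assigns her a remaining rider. The assignment is final, and the rider is kept on time. The policy may randomize and may use $F$.

**Lemma 5.** *If $F(b)\le\Lambda b$ for all $b$, every real-time policy has expected loss at least $(c/\Lambda)\log^2n$.*

*Proof:* See Appendix D. □

**Theorem 4 (Real-time pricing).** *Under Assumptions 1 and 2 with $m=n\ge2$, the least expected loss of a real-time policy has order $\log^2n$, with constants depending only on $\Lambda$. A posted-price policy that is IC, IR and WBB attains this order.*

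*Proof:* By Lemma 5, it suffices to construct the policy. When $s$ riders remain, choose $z\in\mathbb R^s$ with $\min_jz_j=0$ to maximize

$$\Theta(z)=\mathbb E_{\tau,b}\min_j\big(b|\tau-\tau_j^r|+z_j\big)-\frac1s\sum_jz_j .$$

A maximizer exists because $\Theta$ is continuous and $\Theta(z)\le1-\max_jz_j/s$. It is also an unconstrained maximizer, since adding a constant to $z$ does not change $\Theta$.

Offer the next driver $p^r-z_j$ for carrying rider $j$, and charge that rider $p^r$. The driver picks her best offer. The offer with $z_j=0$ already gives her at least $w-1\ge0$. Riders have utility zero when truthful and cannot do better. The policy is thus IC, IR and WBB.

The riders' times are almost surely distinct and $F$ is continuous, so ties have probability zero and $\Theta$ is differentiable. Its first-order condition says that each remaining rider is chosen with probability $1/s$. This has two consequences. The driver's expected displacement cost is $\Theta(z)$. Also, the set of remaining riders is independent of the riders' times, so the remaining times are independent and uniform.

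Now draw $s$ fresh drivers. Every assignment of them to the remaining riders costs at least

$$\sum_i\min_j\big(b_i^d|\tau_i^d-\tau_j^r|+z_j\big)-\sum_jz_j,$$

whose conditional mean is $s\Theta(z)$. Lemma 2, applied with $s$ participants per side, gives $\mathbb E\Theta(z)\le C\Lambda\log(1+s)/s$. Summing over $s\le n$ completes the proof. □

## 7 Illustrative examples

Table 1 evaluates Theorem 1 in a balanced market. Among power-law distributions, the uniform is the boundary between bounded and polynomially growing loss. Bids change the order only if nearly indifferent participants exist.

Table 1: Order of $1+\mathbb EL$ when $m=n$.

| Sensitivities | Order |
|---|---|
| Bounded away from zero | $\sqrt n$ |
| $F(b)=b^\gamma$, $\gamma>1$ | $n^{(1-1/\gamma)/2}$ |
| Uniform | $\log n$ |
| $F(b)=b^\gamma$, $0<\gamma<1$ | $1$ |

Formula (1) also compares bids with recruitment. Let $F$ be uniform, and let one side exceed the other by a fraction $\epsilon\in[n^{-1/2},1/2]$. One plus the expected loss then has order $1/\epsilon$ without bids and order $\log(1/\epsilon)$ with them. To achieve by recruitment alone the order that bids achieve in a balanced market, a platform needs order $n/\log n$ extra participants, who remain unmatched.

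## 8 Conclusions

For a random single corridor in which every ride is worthwhile, we determined the order of the welfare lost to schedule displacement, up to an additive constant, for every bounded distribution of sensitivities. A truthful, deficit-free auction attains this order. In a balanced market under Assumption 2, the best achievable loss has order

- $\sqrt n$ without bids;
- $n^{1/(2k)}$ with a fixed number $k$ of classes;
- $\log^2n$ in real time with punctual riders; and
- $\log n$ with an advance auction.

Several questions remain. We proved that $\kappa$ and $\kappa^d$ exist but did not compute them. The real-time lower bound does not cover policies that displace riders who have bid in advance. Finally, the results concern one corridor on which the two sides have the same distribution of desired times. Networks with detours and systematic differences between the sides need a separate analysis.

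## A Notations of main variables

| Symbol | Description |
|---|---|
| $\tau,\ b,\ U$ | desired time, sensitivity and rank |
| $F,\ Q$ | distribution and quantile functions of sensitivity |
| $w$ | surplus of a ride before displacement |
| $\epsilon,\ \delta$ | $(m-n)/n$ and $\epsilon+n^{-1/2}$ |
| $L,\ L^d$ | least loss, and least loss with punctual riders |
| $\mathcal D_l$ | dyadic intervals of length $2^{-l}$ |

## B Proof of Lemma 3

Put $y=F(s)+\delta$ and $K=\lceil(90y)^2n\rceil$. Since $ny^2\ge1$, we have $K\le2(90y)^2n$. We show that

$$\mathbb ET_s\ge\frac1{30}\Big(\frac1{128y}-1\Big).$$

If $K>n$, then $y>1/128$ and there is nothing to prove. So assume $K\le n$, and let $q=1/K$.

Divide $[0,1)$ into $K$ equal intervals. Let $\phi_a$ be the tent function of height $q/2$ on the $a$-th interval, and put

$$\Xi_a=\sum_i\phi_a(\tau_i^d)-\sum_j\phi_a(\tau_j^r).$$

The function $f=\sum_a\operatorname{sign}(\Xi_a)\phi_a$ is 1-Lipschitz, and $|f|\le q/2$. Fix an assignment and group the terms of $\sum_if(\tau_i^d)-\sum_jf(\tau_j^r)=\sum_a|\Xi_a|$ by pairs. A pair with both sensitivities above $s$ contributes at most its time difference. Any other pair contributes at most $q$, and an unmatched rider at most $q/2$. The expected number of participants with $b\le s$ is at most $3nF(s)$. Hence

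$$\mathbb ET_s\ge\sum_a\mathbb E|\Xi_a|-3nqy.\tag{3}$$

Let $S$ be the part of $\Xi_a$ that comes from the drivers and the first $n$ riders. It is symmetric and independent of the rest, so $\mathbb E|\Xi_a|\ge\mathbb E|S|$. It is a sum of $n$ independent centered terms bounded by $q/2$, and

$$\mathbb ES^2=2n\big(q^3/12-q^4/16\big)\ge nq^3/24.$$

Since $nq\ge1$, we get $\mathbb ES^4\le3(\mathbb ES^2)^2+\frac{q^2}4\mathbb ES^2\le9(\mathbb ES^2)^2$. By Hölder's inequality,

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\sqrt{nq^3}}{15}.$$

With $x=\sqrt{nq}$, inequality (3) becomes $\mathbb ET_s\ge x/15-3x^2y$. The choice of $K$ gives $1/(128y)\le x\le1/(90y)$. Thus $\mathbb ET_s\ge x/30$, which proves the claim. □

## C Proof of Lemma 4

A *relocation* gives every participant a new time in $[0,1)$ so that the drivers' and riders' new times agree as multisets. Its cost is the sum of sensitivity times distance moved. In a balanced market, $L$ is the least cost of a relocation, and $L^d$ is the least cost of one that moves no rider.

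We construct a relocation for a market with $N$ participants per side from an optimal relocation for a uniform market with $n$ per side, which we call the *template*. Riders move in the construction only if they move in the template, so the argument covers both $L$ and $L^d$.

Fix $\eta\in(0,1/10)$ and put $\theta=(1+\eta)/(1-\eta)^3<2$. Take $n$ large in terms of $\eta$, and then let $N\to\infty$. Let $h=\lceil\log_2n\rceil$, and let $M=2^{h'}$ satisfy $\log^2n\le n/M<2\log^2n$. Then $h-h'\le C\log\log n$. The hypothesis on $F$ gives $Q(u)/u\to1/g$ at zero, and hence $Q(u)\le Au$ on $[0,1]$ for some $A\ge1$.

**Step 1: the template.** Divide the template's time window into $M$ equal bins, and let $Z$ record the number of participants of each side in each bin. Fix a measurable choice of optimal relocation. For side $\iota\in\{d,r\}$, let $\gamma_Z^\iota$ be the conditional expectation, given $Z$, of the counting measure of the triples (old time $x$, rank $v$, new time $y$).

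The $(x,v)$-marginal of $\gamma_Z^\iota$ is uniform on each bin times $[0,1]$, with mass equal to the count of that bin. The $y$-marginal is the same for both sides. Let $\nu_Z^\iota(x,v;\cdot)$ be the conditional law of $y$ under $\gamma^\iota_Z$.

In the template, sensitivity equals rank. Separating ranks below and above $t$ bounds the expected total distance moved by $2nt+e(n)/t$. With $t=\sqrt{e(n)/n}$, this gives

$$\mathbb E\sum_\iota\int\big(v+n^{-1/2}\big)|y-x|\,d\gamma_Z^\iota\le e(n)+3\sqrt{e(n)}.\tag{4}$$

**Step 2: stages and coupling.** Put $N_k=N2^{-hk}$ and $\lambda_k=\sqrt{N_k/n}$. The *stages* are the integers $k=0,\dots,K-1$ for which $\lambda_k\ge\log N$. Thus $K\le1+\log N/\log n$.

The *blocks* of stage $k$ are the intervals of $\mathcal D_{hk}$. Each block is divided into $M$ equal bins and is identified with $[0,1)$ by rescaling. Let $Y$ denote the bin counts of the large market in a block.

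For a sample of $s$ uniform points with empirical distribution function $G_s$, write $\alpha_s(x)=\sqrt s\,(G_s(x)-x)$, and set $\alpha_0=0$. Komlós et al. [1975] proved that $\alpha_s$ can be coupled with a Brownian bridge $B$ so that

$$\mathbb P\big(\sqrt s\,\|\alpha_s-B\|_\infty>C\log s+t\big)\le Ce^{-ct}\qquad\text{for all }t>0.$$

Gluing two such couplings along $B$, a sample of any size $s\ge n$ can be coupled with one of size $n$ so that

$$\mathbb E\|\alpha_s-\alpha_n'\|_\infty^2\le C\,\frac{\log^2n}n\le\frac CM.\tag{5}$$

In each block, apply this coupling independently to the two sides, conditionally on their total counts in the block. If a total count is below $n$, use an independent sample instead. This produces a vector $Z$ with the law of Step 1. We need the coupling only at bin endpoints, so we may generate $Z$ from $Y$ and fresh randomness.

Call a block *good* if all entries of $Z$ are at most $(1+\eta)n/M$ and all entries of $Y$ are at least $(1-\eta)N_k/M$. Both $n/M$ and $N_k/M$ are at least $\log^2n$. By Chernoff's bound, a block is bad with probability at most $n^{-2}$. If a total count $s$ is below $n$, the block is bad and $\|\alpha_s-\alpha_n'\|_\infty\le2\sqrt n$. So (5) also holds, with a larger $C$, after averaging over the total count.

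**Step 3: copying the template.** Independently mark each participant as *reserved* with probability $\eta$. Stage $k$ uses only unreserved participants whose rank lies in the band

$$B_k=[\theta/\lambda_{k-1},\ \theta/\lambda_k).$$

The bands are disjoint and lie below $\theta/\log N$. Since $\lambda_{k-1}/\lambda_k\ge\sqrt n$, we have $|B_k|\ge(1-\eta)\theta/\lambda_k$.

Stage $k$ moves nobody in a bad block. In a good block, consider such a participant on side $\iota$, in a bin whose counts for that side are $Y_0$ and $Z_0$. Activate her independently with probability

$$\frac{\lambda_kZ_0}{(1-\eta)|B_k|Y_0}\le\frac{\lambda_k^2(1+\eta)n}{(1-\eta)^3\theta N_k}=1.$$

Let $x$ be her rescaled time, and let $v\in[0,1)$ be the relative position of her rank in $B_k$. If activated, she moves to a rescaled time drawn from $\nu_Z^\iota(x,v;\cdot)$.

Let $\mathcal F_k$ record every participant's stage-$k$ bin and all the stage-$k$ vectors $Z$. Given $\mathcal F_k$, the stage-$k$ moves of different participants are independent. In a good block, the expected counting measure of the activated triples $(x,v,y)$ is exactly $\lambda_k\gamma_Z^\iota$.

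An activated participant has rank at most $\theta(v+n^{-1/2})/\lambda_k$. For large $N$, her sensitivity is at most $(1+\eta)/g$ times her rank. The factors $\lambda_k$ cancel, and the block lengths sum to one. By (4), each stage therefore has expected cost at most

$$\frac{(1+\eta)\theta}g\Big(e(n)+3\sqrt{e(n)}\Big).\tag{6}$$

**Step 4: the remaining imbalance.** Let $\xi$ be the counting measure of the drivers' original times minus that of the riders' times. Let $\Delta_k$ be the change made by stage $k$, and put $\rho=\xi+\sum_k\Delta_k$.

The $y$-marginals cancel, so $\mathbb E[\Delta_k\mid\mathcal F_k]=-\hat\xi_k$. Here $\hat\xi_k$ vanishes on bad blocks. On each bin of a good block it is uniform, with mass $\lambda_k$ times the template's driver count minus its rider count.

For a signed measure $\mu$ of total mass zero, define

$$S_l(\mu)=\sum_{I\in\mathcal D_l}\mu(I)^2,\qquad H_l(\mu)=\sum_{I\in\mathcal D_l}\big(\mu(I')-\mu(I'')\big)^2,$$

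where $I'$ and $I''$ are the halves of $I$. We have $S_0=0$ and

$$S_{l+1}=(S_l+H_l)/2.\tag{7}$$

We estimate $H_l$ for the two parts of

$$\rho=\sum_k(\Delta_k+\hat\xi_k)+\Big(\xi-\sum_k\hat\xi_k\Big).$$

*The first part.* A single move has $H_l\le4$, and stage $k$ has at most $2N\theta/\lambda_k$ movers in expectation. Conditional independence gives $\mathbb EH_l(\Delta_k+\hat\xi_k)\le CN/\lambda_k$. The $\lambda_k$ form a geometric sequence and are at least $\log N$. By Minkowski's inequality,

$$\mathbb EH_l\Big(\sum_k(\Delta_k+\hat\xi_k)\Big)\le\frac{CN}{\log N}\qquad\text{for all }l.\tag{8}$$

*The second part.* The measure $\hat\xi_k$ has mass zero on each block and is uniform on each bin. It thus contributes only at the levels $l=hk+i$ with $0\le i<h'$, which we call *covered*. At an uncovered level, the expected value of $H_l$ for the second part is $\mathbb EH_l(\xi)=2N$.

At a covered level $l=hk+i$, first treat all blocks as if they were good. Consider one side of one block, with total count $s$. For a rescaled interval $I\in\mathcal D_i$ with endpoints $x_0,x_2$ and midpoint $x_1$, put $\partial_I\alpha=2\alpha(x_1)-\alpha(x_0)-\alpha(x_2)$. Up to sign, this side's contribution to the difference between the halves of $I$ is

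$$\sqrt s\,\partial_I\alpha_s-\sqrt{N_k}\,\partial_I\alpha_n'=\sqrt{N_k}\,\partial_I(\alpha_s-\alpha_n')+\big(\sqrt s-\sqrt{N_k}\big)\partial_I\alpha_s .$$

We have $\mathbb E[(\partial_I\alpha_s)^2\mid s]\le2^{-i}$ and $\mathbb E(\sqrt s-\sqrt{N_k})^2\le\operatorname{Var}(s)/N_k\le1$. Use (5) and sum over intervals, sides and the $N/N_k$ blocks. The result is at most $CN(2^i/M+1/N_k)$.

Setting $\hat\xi_k$ to zero on bad blocks changes it by a measure whose expected $H_l$ is at most $(N/N_k)\,n^{-2}(2n\lambda_k)^2=4N/n$. Since $N_k\ge n$, we conclude that

$$\mathbb EH_{hk+i}\Big(\xi-\sum_{k'}\hat\xi_{k'}\Big)\le CN\Big(\frac{2^i}M+\frac1n\Big).\tag{9}$$

The right side of (9), summed over $i<h'$, is at most $CN$.

Let $J$ be the largest integer with $N2^{-J}\ge(\log N)^{3/2}$. Each stage has $h-h'$ uncovered levels. There are at most $\log_2(n\log^2N)=o(\log N)$ further levels between $hK$ and $J$. Combining (7), (8) and (9) gives

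$$\frac1N\sum_{l\le J}\mathbb ES_l(\rho)\le CK\log\log n+o(\log N),\qquad\mathbb ES_l(\rho)\le CN\ \text{ for all }l.\tag{10}$$

**Step 5: completing the relocation.** Apply Lemma 1 to the current times. This produces a relocation, and by the triangle inequality its total cost is at most the cost of the stages plus the cost of this last step.

The ranks of the reserved drivers have not been used, so they are still independent and uniform given everything else. Suppose that $I$ contains $\zeta$ reserved drivers and $X=\rho(I)^+$ surplus drivers. The expected total sensitivity of the surplus drivers is at most $AX^2/(\zeta+1)$. For $X\le\zeta$, this holds because the $X$-th smallest reserved rank has mean $X/(\zeta+1)$. For $X>\zeta$, it holds because sensitivities are at most one.

By Chernoff's bound, every dyadic interval of level at most $J$ has $\zeta\ge\eta N|I|/2$, except on an event of probability $o(1/N)$. On that event the last step costs at most $N$. Otherwise, the levels up to $J$ contribute at most

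$$\frac{4A}{\eta N}\sum_{l\le J}\mathbb ES_l(\rho)$$

to the expected bound of Lemma 1. By the Cauchy–Schwarz inequality and (10), the finer levels contribute at most

$$2\sum_{l>J}2^{-l/2}\sqrt{\mathbb ES_l(\rho)}\le C\sqrt{N2^{-J}}=o(\log N).$$

Adding (6) over the $K$ stages and using (10), we obtain

$$\limsup_{N\to\infty}\frac{e_F(N)}{\log N}\le\frac1{\log n}\left[\frac{(1+\eta)\theta}g\Big(e(n)+3\sqrt{e(n)}\Big)+\frac{CA}\eta\log\log n\right].$$

By Theorem 1, $e(n)\le C\log n$. Let $n\to\infty$ along a sequence attaining the lower limit of $e(n)/\log n$, and then let $\eta\to0$. □

## D Proof of Lemma 5

Let $(\tau_t,b_t)$ be the schedule of the $t$-th driver, and let $y_t$ be the desired time of her rider. Put $s_t=n-t+1$ and $k_t=\lfloor\log_2s_t\rfloor$. Let $\mathcal G_t$ record the riders' times, the policy's randomness and the first $t$ drivers' schedules.

For a dyadic interval $I$, let $\psi_I(x)=\sin\big(2\pi(x-\inf I)/|I|\big)$ on $I$, and zero elsewhere. For a constant $a>0$ to be chosen, define

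$$f_t(y)=-\sum_{q\le t}\frac a{s_q}\sum_{k=0}^{k_q}\ \sum_{I\in\mathcal D_k}\psi_I(\tau_q)\psi_I(y).$$

Each $\psi_I$ has mean zero, so $f_t(y)$ is a martingale in $t$. The time $y_t$ is $\mathcal G_t$-measurable, and every rider is eventually assigned. Therefore

$$\mathbb E\sum_tf_t(y_t)=\mathbb E\sum_tf_n(y_t)=\mathbb E\sum_jf_n(\tau_j^r)=0.$$

Define $P_t(b)=\sup_y\{f_t(y)-f_t(\tau_t)-b|y-\tau_t|\}$. Then

$$b_t|\tau_t-y_t|\ge f_t(y_t)-f_t(\tau_t)-P_t(b_t).$$

Only the term $q=t$ contributes to $\mathbb Ef_t(\tau_t)$, and $\mathbb E\psi_I(\tau_t)^2=|I|/2$. The expected loss is thus at least

$$\sum_t\left[\frac{a(k_t+1)}{2s_t}-\mathbb EP_t(b_t)\right].\tag{11}$$

To bound the penalty, let $O_l=\sup\{|f_t(y)-f_t(\tau_t)|:|y-\tau_t|\le2^{-l}\}$. Grouping the points $y$ by their distance from $\tau_t$ gives

$$P_t(b)\le\sum_{l\ge0}\big(O_l-2^{-l-1}b\big)^+.$$

The function $P_t$ is nonnegative, nonincreasing and independent of $b_t$. Since $F(b)\le\Lambda b$,

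$$\mathbb EP_t(b_t)\le\Lambda\,\mathbb E\int_0^\infty P_t(b)\,db\le\Lambda\sum_{l\ge0}2^l\,\mathbb EO_l^2.\tag{12}$$

Write $f_t=-\sum_IA_I\psi_I$, and put $\omega_k=\max(s_t,2^k)^{-1/2}$. For $I\in\mathcal D_k$, the coefficient $A_I$ is the sum of $a\psi_I(\tau_q)/s_q$ over those $q\le t$ with $s_q\ge2^k$. Each term has absolute value at most $a\omega_k^2\le a2^{-k/2}\omega_k$.

Condition on $\tau_t$. The terms with $q<t$ are independent and centered, with total variance at most $2a^22^{-k}\omega_k^2$. Expanding the fourth moment, and adding the term $q=t$ if it is present, gives

$$\|A_I\|_4\le Ca\,2^{-k/2}\omega_k.$$

Consider the window defining $O_l$.

- For $k\le l$, it meets at most three intervals of $\mathcal D_k$. Level $k$ adds at most $2\pi2^{k-l}\max|A_I|$ to $O_l$, the maximum being over those intervals.
- For $k>l$, it meets at most $3\cdot2^{k-l}$ intervals, and level $k$ adds at most $2\max|A_I|$. The $L^2$ norm of this maximum is at most $(3\cdot2^{k-l})^{1/4}\max\|A_I\|_4$.

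Together these give

$$2^{l/2}\|O_l\|_2\le Ca\sum_{k\ge0}2^{-|k-l|/4}\omega_k.$$

By Young's convolution inequality and (12),

$$\mathbb EP_t(b_t)\le C\Lambda a^2\sum_{k\ge0}\omega_k^2\le C_0\Lambda a^2\,\frac{k_t+1}{s_t}$$

for an absolute constant $C_0$. Choose $a=1/(4C_0\Lambda)$. Then (11) is at least

$$\frac a4\sum_{s=1}^n\frac{\log_2s}s\ge\frac c\Lambda\log^2n.\qquad\square$$
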